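# A Short Analysis of a Simple Algorithm for Collaborative Filtering in Planted Partition Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dubhashi, Laura and Panconesi gave a greedy linear time algorithm for a planted model with $n$ people and $m\le n$ movies, each category split into two equal classes. Their theorem says that it recovers the classes exactly, with probability $1-\exp(-m^{\Omega(\epsilon)})$, when the two edge probabilities differ by $\Delta\ge m^{-1/2+\epsilon}$. We give a short, self-contained proof. One potential function and one application of Azuma's inequality replace the random walk analysis, and no normal approximation is needed. We assume $n\le\exp(m\Delta^2/200)$. The original statement omits an upper bound on $n$, and we show that in general one is necessary, with an exponent of this order.

## 1 Introduction

The basic task in *collaborative filtering* is to group people by the movies they like, and movies by the people who like them, when neither grouping is known. Dubhashi, Laura and Panconesi [4] model it by a random bipartite graph with two hidden classes on each side. Their algorithm grows a partition of the people and a partition of the movies simultaneously, each guided by the other, and then refines them in three passes.

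Their analysis is built on that of Condon and Karp [2]. Esseen's inequality gives the bias of one greedy step, and a coupling compares the process with random walks. Hitting time estimates carry these walks through an unbiased stage and a sequence of doublings. A further argument keeps them from falling back.

In this paper we prove the same theorem, for the same algorithm, by a more direct route. We find a function of the two partitions whose expected increment is positive in *every* state and grows with the function itself. Azuma's inequality keeps this function close to the sum of its expected increments, and the rest of the growth argument is deterministic. The bias of one step comes from flipping one sign in a sum, and the later phases need only the inequalities of Hoeffding and Cauchy–Schwarz.

The proof also covers two situations that the sketch in [4] does not discuss. The two partitions may be oriented in opposite ways, in which case they work against each other. Also, the third phase reuses edges on which the second phase depended.

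The result is Theorem 1 in § 4.6. It makes explicit the upper bound on $n$ given in the abstract. Without some such bound the statement in [4] is false, as we show in § 5.2.

### 1.1 Relation to Past Research

The closest papers are [4], which contains the model, the algorithm and the theorem, and [2], which introduced the greedy placement of pairs. Measuring progress by a color imbalance goes back to Jerrum and Sorkin [9]. Our Proposition 2 is a form of Claim 2 of [2] and Proposition 1 of [4], with a different proof. We use no result of these papers, and we know of no other analysis of the algorithm of [4].

Other algorithms recover planted bipartite structure in much sparser graphs, for example those of Feldman, Perkins and Vempala [5] and of Ndaoud, Sigalla and Tsybakov [12]. Their guarantees do not apply to the greedy process studied here.

Our tools are familiar. Drift analysis is classical [6]. In consensus dynamics, symmetry is commonly broken by using variance first and multiplicative drift afterwards [1], and d'Amore et al. [3] use a potential function for this purpose. Our potential is a difference of two Huber functions [8]. The comparison in § 4.2 is the usual device for removing a conditioning at bounded cost. The symmetry argument in § 4.4 is the standard bound on the influence of one voter among many interchangeable ones [13, Ch. 2].

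## 2 The Planted Model

There are $n$ people and $m\le n$ movies, with $n$ and $m$ even. Each node $v$ has a hidden color $\sigma(v)\in\{1,-1\}$, and each color is carried by half of the people and half of the movies. Person–movie pairs are joined independently, with probability $p$ if their colors agree and with probability $r<p$ otherwise. We put $\Delta:=p-r$ and write $A_{uv}=A_{vu}$ for the indicator of the edge $uv$.

## 3 The Algorithm

We restate the algorithm of [4], writing $s(v)=1$ for the left side of a partition and $s(v)=-1$ for the right. To *place a pair* $(u,u')$ *against* a set $V$ of already placed nodes of the other category, compute

$$X:=\sum_{v\in V}s(v)(A_{uv}-A_{u'v}).$$

Set $s(u):=\operatorname{sgn}X$, tossing a fair coin if $X=0$, and set $s(u'):=-s(u)$. Pairs are always drawn uniformly from the nodes not drawn before.

**Phase 1.** Repeat for $T$ rounds: draw a pair of people and a pair of movies, and place each pair against the nodes of the other category drawn in earlier rounds. Thus the two placements of a round are simultaneous, as in [4], where $T=\lceil m^{1-\epsilon/2}\rceil$. Let $U$ be the set of the $2T$ people drawn.

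**Phase 2.** Draw $\lfloor m/4\rfloor$ further pairs of movies and place each against $U$. Let $V_2$ be the set of these movies.

**Phase 3.** Form the final partition of the people. Each person $u$, including those in $U$, goes left if $\sum_{v\in V_2}s(v)A_{uv}>0$ and right otherwise.

**Phase 4.** Form the final partition of the movies. A movie goes left if it has more neighbors on the left of the Phase 3 partition than on the right, and goes right otherwise.

## 4 Analysis

### 4.1 Overview

We allow any number of rounds $T\ge1$ with

$$T\le m/8\qquad\text{and}\qquad\Delta\sqrt T\ge C\log m,\tag{1}$$

where $C$ is a sufficiently large absolute constant. In particular $T$ and $m$ are large. The *imbalance* of a set of placed nodes is $\frac12\sum_v s(v)\sigma(v)$. Let $x_t$ and $y_t$ be the imbalances of the people and of the movies after $t$ rounds of Phase 1. They are integers in $[-t,t]$.

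After replacing the colors of the drawn nodes by coin tosses, we show the following.

- Phase 1 ends with $|x_T|=\Omega(T)$.
- Each pair of Phase 2 then gives each person a vote with bias $\Omega(\Delta)$ towards the correct side.
- These votes classify all people in Phase 3, and the people classify all movies in Phase 4.

We use three standard facts.

- **Hoeffding's inequality** [7]. If $S$ is a sum of $k$ independent variables, each confined to an interval of length $\ell$, and $E[S]\ge\mu>0$, then $\Pr[S\le0]\le\exp(-2\mu^2/(k\ell^2))$.
- **Azuma's inequality**, in maximal form [7, 11]. If $N_t$ is a martingale with $N_0=0$ and $|N_{t+1}-N_t|\le\ell$, then $\Pr[\min_{t\le T}N_t\le-\lambda]\le\exp(-\lambda^2/(2T\ell^2))$ for $\lambda>0$.
- **Unimodality** [10]. If $Z$ is an integer plus a sum of independent Bernoulli variables, then $\Pr[Z=k]\ge\min(\Pr[Z=i],\Pr[Z=j])$ for all integers $i\le k\le j$.

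### 4.2 A Comparison Argument

Let $\omega$ be the sequence of colors of the nodes drawn in Phases 1 and 2. The draws ignore the graph, so $\omega$ determines the law of Phases 1–3 up to the names of the nodes. Indeed, the undrawn people have the colors needed to balance the two classes, and the undrawn movies are never consulted.

Since $2T\le n/2$, this description makes sense for every string $\omega$. The *fair model* is the experiment in which the entries of $\omega$ are independent fair coins.

**Proposition 1.** *The probability that Phase 3 fails to separate the two colors of people is at most 8 times the corresponding probability in the fair model.*

*Proof.* Draw $2k\le 3a/2$ nodes from $2a$ nodes, half of each color. A given color sequence with $j$ entries equal to $1$ has probability

$$\binom{2a-2k}{a-j}\Big/\binom{2a}{a}\le\binom{2a-2k}{a-k}\Big/\binom{2a}{a}\le4^{-k}\sqrt{\frac{2a}{a-k}}\le\sqrt8\cdot2^{-2k},$$

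by the usual bounds $1/(2\sqrt i)\le4^{-i}\binom{2i}{i}\le1/\sqrt{2i}$. By (1), at most three quarters of each category is drawn. The draws in the two categories are independent, so each $\omega$ is at most 8 times as likely as in the fair model. ∎

We work in the fair model through § 4.5.

### 4.3 Phase 1

Consider round $t+1$, with $y_t=y$, and let $(u,u')$ be the new pair of people. If their colors agree, the imbalance of the people does not change. Otherwise name them so that $\sigma(u)=1$. The imbalance then changes by $s(u)$.

In the latter case the variables $\sigma(v)(A_{uv}-A_{u'v})$, one for each placed movie $v$, are independent. Each is distributed as $D=\mathrm{Bernoulli}(p)-\mathrm{Bernoulli}(r)$, the two terms being independent. Exactly $t+y$ of these movies have $s(v)\sigma(v)=1$. Hence $X$ is distributed as

$$X_y:=D_1+\dots+D_{t+y}-D_{t+y+1}-\dots-D_{2t},$$

with independent copies $D_i$ of $D$. The mean of $s(u)$ is therefore $g_t(y):=E[\operatorname{sgn}X_y]$, where $\operatorname{sgn}0=0$.

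The same holds with people and movies exchanged, and the two placements use disjoint sets of unexamined edges. So, given the history $\mathcal F_t$ of the first $t$ rounds, the increments $\xi:=x_{t+1}-x_t$ and $\zeta:=y_{t+1}-y_t$ are independent. Each is $0$ with probability $1/2$ and $\pm1$ otherwise, and

$$E[\xi\mid\mathcal F_t]=\tfrac12g_t(y_t),\qquad E[\zeta\mid\mathcal F_t]=\tfrac12g_t(x_t).\tag{2}$$

**Proposition 2.** *The function $g_t$ is odd and nondecreasing, and $g_t(y)\ge\min\{\frac12,\frac{\Delta y}{56\sqrt t}\}$ for $1\le y\le t$.*

*Proof.* The function is odd because $X_{-y}$ has the law of $-X_y$. For $y<t$, write $X_y=Z-D$ and $X_{y+1}=Z+D$, where $D=D_{t+y+1}$ is independent of $Z$. Since $\Pr[D=1]-\Pr[D=-1]=\Delta$,

$$g_t(y+1)-g_t(y)=\Delta\,E[\operatorname{sgn}(Z+1)-\operatorname{sgn}(Z-1)]\ge\Delta\Pr[|Z|\le1].$$

This gives monotonicity. It remains to show that $\Pr[|Z|\le1]\ge1/(56\sqrt t)$ whenever $0\le g_t(y)\le1/2$.

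In that case the events $X_y\le0$ and $X_y\ge0$ each have probability at least $1/4$, and hence so do $Z\le1$ and $Z\ge-1$. As $\operatorname{Var}Z\le t$, Chebyshev's inequality puts all but $1/9$ of the mass of $Z$ on at most $6\sqrt t+1\le7\sqrt t$ integers. Since $1/4-1/9>1/8$, there are integers $i\le1$ and $j\ge-1$ that each have mass at least $1/(56\sqrt t)$. Either one of them lies in $[-1,1]$, or $i<0<j$ and unimodality gives the same bound for $\Pr[Z=0]$. ∎

Now put

$$K:=28\sqrt T/\Delta,\qquad b:=4\sqrt K,\qquad\gamma:=1/384.$$

Then $2\le b\le K$, and Proposition 2 gives

$$g_t(z)\ge\frac{\min\{z,K\}}{2K}\qquad(0\le z\le t\le T).\tag{3}$$

For $a>0$ let $\phi_a$ be the smoothed absolute value

$$\phi_a(w):=\begin{cases}w^2/(2a)&\text{if }|w|\le a,\\ |w|-a/2&\text{otherwise.}\end{cases}$$

Its derivative is $\phi_a'(w)=\operatorname{sgn}(w)\min\{|w|/a,1\}$, so

$$0\le\phi_a(w+d)-\phi_a(w)-\phi_a'(w)d\le d^2/(2a),\tag{4}$$

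with equality on the right when $w,w+d\in[-a,a]$. Our potential is

$$H_t:=\phi_{3b}(x_t+y_t)-\phi_{48b}(x_t-y_t).$$

By (2), the sum $x_t+y_t$ drifts away from zero and the difference $x_t-y_t$ drifts towards zero. Both movements raise $H_t$. Near the origin, where these drifts are weak, the larger curvature of the first term lets the noise raise $H_t$ instead.

Write $z_t:=\max\{|x_t|,|y_t|\}$. Since $|w|-a/2\le\phi_a(w)\le|w|$ and $|\phi_a'|\le1$, we have

$$H_t\le2z_t,\qquad H_t\le2|x_t|+24b,\qquad|H_{t+1}-H_t|\le2.\tag{5}$$

**Proposition 3.** *For $0\le t<T$,*

$$\delta_t:=E[H_{t+1}-H_t\mid\mathcal F_t]\ge\frac\gamma K\max\{b,\min\{z_t,K\}\}.$$

*Proof.* We drop the subscript $t$. By (2) and (4),

$$\delta\ge\phi_{3b}'(x+y)\,\frac{g(x)+g(y)}2+\phi_{48b}'(x-y)\,\frac{g(x)-g(y)}2+Q-\frac1{24b}.$$

Here $Q\ge0$ is the expected remainder in (4) for $\phi_{3b}$. The last term bounds the remainder for $\phi_{48b}$, because $(\xi-\zeta)^2\le4$. Both products are nonnegative, since $g$ is odd and nondecreasing. Note also that $1/(24b)=\gamma b/K$.

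Suppose $z\le b$. Then $x+y$ lies in $[-3b,3b]$ before and after the step, so $Q=E[(\xi+\zeta)^2\mid\mathcal F_t]/(6b)$. With probability $1/2$ exactly one of $\xi,\zeta$ is nonzero, so $Q\ge1/(12b)$. Hence $\delta\ge1/(24b)=\gamma b/K$.

Suppose $z>b$. If $xy\ge0$, then $|x+y|>b$ and $|g(x)+g(y)|\ge g(z)$. If $xy<0$, then $|x-y|>b$ and $|g(x)-g(y)|\ge g(z)$. Either way, one of the products is at least $g(z)/96$. By (3),

$$\delta\ge\frac{2\gamma\min\{z,K\}}K-\frac{\gamma b}K\ge\frac{\gamma\min\{z,K\}}K.\qquad∎$$

**Proposition 4.** *With probability at least $1-\exp(-c\Delta\sqrt T)$ we have $|x_T|\ge\gamma T/20$, where $c>0$ is an absolute constant.*

*Proof.* Let $\Gamma_t:=\delta_0+\dots+\delta_{t-1}$ and $\lambda:=\gamma bT/(4K)=\gamma T/\sqrt K$. By (5), $H_t-\Gamma_t$ is a martingale that starts at $0$ and has increments bounded by $4$. Azuma's inequality gives

$$H_t\ge\Gamma_t-\lambda\qquad\text{for all }t\le T,$$

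except with probability $\exp(-\gamma^2T/(32K))=\exp(-c\Delta\sqrt T)$. Assume that this event holds.

By (1), $K\log m\le28T/C$. Taking $C$ large, we have in particular $K\le m$ and $\lambda\ge1$. For $t\ge T/2$, Proposition 3 gives $\Gamma_t\ge\gamma bt/K\ge2\lambda$, and therefore

$$2z_t\ge H_t\ge\Gamma_t/2.$$

Substituting this back into Proposition 3 yields

$$\Gamma_{t+1}\ge\Gamma_t+\gamma\min\{\Gamma_t/(4K),1\}\qquad(T/2\le t<T).$$

So $\Gamma_t$, starting from a value of at least $1$, grows by a factor of at least $1+\gamma/(4K)$ per round until it reaches $4K$. This takes $O(K\log m)=O(T/C)$ rounds. At least $T/4$ rounds remain, and each adds at least $\gamma$. Thus $\Gamma_T\ge\gamma T/4$ and $H_T\ge\gamma T/8$. Finally, (5) and $b\le K\le28T/C$ give $|x_T|\ge\gamma T/16-12b\ge\gamma T/20$. ∎

### 4.4 Phase 2

Condition on an outcome of Phase 1 with $|x_T|\ge\gamma T/20$, and on the colors of all people. Renaming the colors if necessary, assume $x:=x_T>0$.

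For a pair $(v,v')$ of Phase 2 and a person $w$, put $d_w:=A_{wv}-A_{wv'}$. The pair is placed according to $X=\sum_{w\in U}s(w)d_w$. It contributes the *vote* $s(v)d_u$ to the sum that classifies person $u$ in Phase 3.

**Proposition 5.** *For every person $u$, we have $E[\sigma(u)s(v)d_u]\ge\Delta/4$.*

*Proof.* Suppose first that $v$ and $v'$ have different colors. Exchanging their names does not affect the vote, so let $\sigma(v)=1$. Then $E[d_w]=\sigma(w)\Delta$ and $E[X]=2x\Delta$. By Hoeffding's inequality and (1),

$$\Pr[s(v)=-1]\le\exp(-x^2\Delta^2/T)\le1/m\le\Delta/8.$$

Hence $E[\sigma(u)s(v)d_u]\ge\Delta-2\Pr[s(v)=-1]\ge3\Delta/4$.

Suppose next that $v$ and $v'$ have the same color, and fix that color. Every $d_w$ is now symmetric. If $u\notin U$, then $d_u$ is independent of $s(v)$, and the vote has mean $0$.

If $u\in U$, let $W$ be the set of people in $U$ with the color of $u$. At least $x$ rounds of Phase 1 drew one person of each color, so $|W|\ge x$. The variables $s(w)d_w$, $w\in W$, are independent and identically distributed with mean $0$, and $s(v)$ depends on them only through their sum. By symmetry, Cauchy–Schwarz and (1),

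$$\bigl|E[s(v)d_u]\bigr|=\frac1{|W|}\Bigl|E\Bigl[s(v)\sum_{w\in W}s(w)d_w\Bigr]\Bigr|\le\frac1{\sqrt{|W|}}\le\frac1{\sqrt x}\le\frac\Delta4.$$

The two cases are equally likely, so the mean is at least $\frac12(3\Delta/4-\Delta/4)=\Delta/4$. ∎

### 4.5 Phase 3

Keep the conditioning of § 4.4 and fix a person $u$. Different pairs of Phase 2 use different colors, edges and coins, so their votes for $u$ are independent. There are $k=\lfloor m/4\rfloor\ge m/5$ votes, each in $[-1,1]$. By Proposition 5 and Hoeffding's inequality,

$$\Pr\Bigl[\sigma(u)\sum_{v\in V_2}s(v)A_{uv}\le0\Bigr]\le e^{-k\Delta^2/32}\le e^{-m\Delta^2/160}.$$

Take a union bound over $u$, add the failure probability from Proposition 4, and apply Proposition 1. In the original model, Phase 3 then separates the two colors of people except with probability

$$8e^{-c\Delta\sqrt T}+8ne^{-m\Delta^2/160}.$$

### 4.6 Phase 4

We work in the original model, with no conditioning. For each movie $v$, the sum $\sigma(v)\sum_u\sigma(u)A_{uv}$ over all people has mean $n\Delta/2$. By Hoeffding's inequality, all $m$ of these sums are positive except with probability $me^{-n\Delta^2/2}\le ne^{-m\Delta^2/160}$.

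If they are all positive and Phase 3 has succeeded, then Phase 4 puts every movie on the side of the people of its own color. This proves the first part of the theorem.

**Theorem 1.** *There are absolute constants $C,c>0$ such that, in the model of § 2 and under (1), the algorithm recovers both planted partitions exactly, except with probability at most*

$$8e^{-c\Delta\sqrt T}+9ne^{-m\Delta^2/160}.$$

*In particular, fix $\epsilon>0$ and let $T=\lceil m^{1-\epsilon/2}\rceil$. If $p-r=\Delta\ge m^{-1/2+\epsilon}$ and $m\le n\le\exp(m\Delta^2/200)$, then the algorithm succeeds with probability $1-\exp(-\Omega(m^{3\epsilon/4}))$.*

For the second part, note that $\Delta\sqrt T\ge m^{3\epsilon/4}$, so (1) holds for large $m$. The second error term is at most $9\exp(-m\Delta^2/800)\le9\exp(-m^{2\epsilon}/800)$. ∎

## 5 Extensions

### 5.1 Smaller gaps

A longer first phase tolerates a smaller gap. Take $T=\lfloor m/8\rfloor$, and suppose that $\Delta\ge3C\log m/\sqrt m$ and $m\le n\le\exp(m\Delta^2/200)$. Then (1) holds for large $m$, and Theorem 1 gives exact recovery with probability $1-\exp(-\Omega(\Delta\sqrt m))$.

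### 5.2 The number of people

The bound on $n$ in Theorem 1 cannot be dropped. As a condition on $m$ and $\Delta$, it is best possible up to the constant in the exponent.

**Proposition 6.** *Let $p=(1+\Delta)/2$ and $r=(1-\Delta)/2$ with $\Delta\le1/2$, and let $T\le m/8$. If $n\ge\max\{m,\exp(3m\Delta^2)\}$, then the algorithm succeeds with probability at most $2\exp(-e^{m\Delta^2}/16)$.*

*Proof.* Condition on Phases 1 and 2. At least $n/4$ people of each color are undrawn. Their neighborhoods are independent, with law $\mu_+$ or $\mu_-$ according to color, and Phase 3 applies one fixed test to each neighborhood.

Fix which color is to go left. By Cauchy–Schwarz, the two error probabilities of the test add up to at least

$$\sum_N\min\{\mu_+(N),\mu_-(N)\}\ge\frac12\Bigl(\sum_N\sqrt{\mu_+(N)\mu_-(N)}\Bigr)^2=\frac12(1-\Delta^2)^m\ge\frac12e^{-2m\Delta^2},$$

where $N$ ranges over all sets of movies. So for one of the colors, each undrawn person is misplaced independently with probability at least $e^{-2m\Delta^2}/4$. The probability that none is misplaced is at most $\exp(-ne^{-2m\Delta^2}/16)$. Summing over the two choices of the left color gives the bound. ∎

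## References

1. A. Clementi, M. Ghaffari, L. Gualà, E. Natale, F. Pasquale and G. Scornavacca, "A Tight Analysis of the Parallel Undecided-State Dynamics with Two Colors", arXiv:1707.05135.
2. A. Condon and R. M. Karp, "Algorithms for Graph Partitioning on the Planted Partition Model", *Random Structures and Algorithms*, 18, pp. 116–140, 2001.
3. F. d'Amore, J. Rybicki, N. Shimizu, T. Shiraga and R. Vacus, "Nearly-Optimal Time-Sample Trade-off in Consensus Dynamics", arXiv:2610.40562, 2026.
4. D. Dubhashi, L. Laura and A. Panconesi, "Analysis and Experimental Evaluation of a Simple Algorithm for Collaborative Filtering in Planted Partition Models", *Proc. FSTTCS*, 2003.
5. V. Feldman, W. Perkins and S. Vempala, "Subsampled Power Iteration: a Unified Algorithm for Block Models and Planted CSP's", arXiv:1407.2774.
6. B. Hajek, "Hitting-Time and Occupation-Time Bounds Implied by Drift Analysis with Applications", *Adv. Appl. Probab.*, 14, pp. 502–525, 1982.
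7. W. Hoeffding, "Probability Inequalities for Sums of Bounded Random Variables", *J. Amer. Statist. Assoc.*, 58, pp. 13–30, 1963.
8. P. J. Huber, "Robust Estimation of a Location Parameter", *Ann. Math. Statist.*, 35, pp. 73–101, 1964.
9. M. Jerrum and G. B. Sorkin, "The Metropolis Algorithm for Graph Bisection", *Discrete Appl. Math.*, 82, pp. 155–175, 1998.
10. J. Keilson and H. Gerber, "Some Results for Discrete Unimodality", *J. Amer. Statist. Assoc.*, 66, pp. 386–389, 1971.
11. C. McDiarmid, "Concentration", in *Probabilistic Methods for Algorithmic Discrete Mathematics*, Springer, pp. 195–248, 1998.
12. M. Ndaoud, S. Sigalla and A. B. Tsybakov, "Improved Clustering Algorithms for the Bipartite Stochastic Block Model", arXiv:1911.07987.
13. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
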